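# Busy period and the first loss in $G^{\varkappa}|G^{\delta}|1|B$ with heavy-tailed times and batches

Claude

*Autonomous unpublished manuscript*

**Mathematics subject classification:** 60K25; 60G50; 60K05

**Abstract.** We study the first passage of a difference of two independent compound renewal processes when none of the four underlying distributions is assumed to be memoryless. The first passage transform is characterized by a Wiener–Hopf equation in a quarter-plane. We then suppose that the interarrival and service times have asymptotically proportional, regularly varying tails of index $\alpha\in(0,1)$, and that the same holds for the two batch sizes with index $\beta\in(0,1)$. In this case the busy period of the bulk queue has tail $t^{-\alpha\theta+o(1)}$, and a buffer of size $B$ overflows during a busy period with probability $B^{-\beta\theta+o(1)}$. The exponent $\theta$ depends only on $\alpha$, $\beta$ and a load $\rho$, and is determined by the Perron root of an explicit kernel. For identically distributed input and output, $\theta$ is strictly smaller than the Sparre Andersen value $1/2$, and it tends to $(3-\sqrt5)/2$ as $\alpha,\beta\to0$.

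## Introduction

In a bulk queue, customers arrive and are served in groups. The basic transient characteristics of such a system are the length of a busy period and the chance that the buffer overflows before the busy period ends. Both are boundary functionals of a difference of two compound renewal processes. This difference is built from four distributions: the interarrival time $\xi$, the arriving batch $\varkappa$, the service time $\eta$ and the served batch $\delta$.

Kadankov, Kadankova and Veraverbeke [8] point to this process as the general model. They obtain closed formulae when $\xi$ is exponential and $\delta$ is geometric, together with Wiener limits at critical load. The dual system is treated in [7], and differences of renewal processes in discrete time in [5]. In [7, 8] the lack of memory reduces the problem to one root of one scalar equation.

A second classical reduction applies when $\varkappa=\delta=1$. The number of customers in a busy period is then a ladder epoch of the random walk with steps $\eta-\xi$. If $\xi$ and $\eta$ have the same continuous law, its tail is of order $n^{-1/2}$ whatever that law is (Sparre Andersen [13]). If $\mathbf P[\eta>t]\sim\rho\,\mathbf P[\xi>t]$ is regularly varying of index $-\alpha\in(-1,0)$, then by Rogozin's theorem [12] the tail exponent $\theta$ solves
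$$\rho\sin\pi\alpha\theta=\sin\pi\alpha(1-\theta).\tag{1}$$

Randon-Furling [11] used the same reduction to explain the exponent found by Ben-Naim and Krapivsky [1] for two ordered Brownian maxima. As observed in [2], the reduction breaks down when the two competing staircases have large jumps in both time and height. The exponents in [2] were obtained by simulation. They concern maxima of Lévy flights, whose waiting times and jumps are dependent, and that model is not covered here.

This article treats the bulk queue with large jumps in both time and height. All four sequences are independent. The times have asymptotically proportional, regularly varying tails of index $\alpha\in(0,1)$, and the batches have such tails of index $\beta\in(0,1)$. This is condition (A) below, which also defines the load $\rho$. Let $\tau$ be the busy period, $M$ its maximal content, and $N$ the number of arrivals and services in it. We prove that
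$$\mathbf P[N>n]=n^{-\theta+o(1)},\qquad \mathbf P[\tau>t]=t^{-\alpha\theta+o(1)},\qquad \mathbf P[M>B]=B^{-\beta\theta+o(1)},$$
and we determine $\theta=\theta(\alpha,\beta,\rho)$ for all $\alpha,\beta\in(0,1)$ and $\rho>0$.

These exponents behave differently from those of random walks. Exchanging input and output replaces $\rho$ by $1/\rho$, and the two exponents given by (1) add up to one. Here
$$\theta(\alpha,\beta,\rho)+\theta(\alpha,\beta,1/\rho)<1,\qquad \lim_{\alpha,\beta\to0}\theta(\alpha,\beta,1)=\frac{3-\sqrt5}{2}=0.381\ldots$$
In particular, the exponent $1/2$ fails for every symmetric queue satisfying (A). Equation (1) is recovered as $\beta\to1$. To our knowledge, neither the existence nor the value of $\theta$ was known. The results are on the logarithmic scale; we do not identify the factors hidden in $o(1)$.

The method is to view the end of the busy period as the entrance of a two-parameter additive walk into a quadrant. Potential theory for additive processes is developed in [9], and quarter-plane Wiener–Hopf operators are studied in [4]. Self-similar solutions of the resulting equation are produced by an averaging device adapted from Patterson [10]. The main step is to show that only one degree of self-similarity is possible.

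Section 1 defines the process and the kernel. Section 2 derives the quarter-plane equation for arbitrary distributions and compares the relevant tails. Section 3 passes to the scaling limit, and Section 4 determines the degree of the limit solution. Section 5 contains the results for the queueing system.

## 1. Preliminaries and definitions

Let $\{\xi_i\}_{i\ge1}$, $\{\varkappa_i\}_{i\ge0}$, $\{\eta_i\}_{i\ge1}$, $\{\delta_i\}_{i\ge1}$ be four independent sequences of i.i.d. positive random variables. The batches need not be integers. Put
$$A_n=\sum_{i=1}^n\xi_i,\qquad K_n=\sum_{i=0}^n\varkappa_i,\qquad S_m=\sum_{i=1}^m\eta_i,\qquad \Delta_m=\sum_{i=1}^m\delta_i .$$
The difference of the two compound renewal processes is
$$D(t)=K_n-\Delta_m\qquad\text{for } A_n\le t<A_{n+1},\quad S_m\le t<S_{m+1}.$$
Define
$$\tau=\inf\{t:D(t)\le0\},\qquad M=\sup_{t<\tau}D(t),$$
and let $N$ be the total number of arrivals and service completions in $(0,\tau]$.

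Except in Theorem 1, we assume the following.

**(A)** The tails $\mathbf P[\xi>t]$ and $\mathbf P[\delta>x]$ are regularly varying of indices $-\alpha$ and $-\beta$, where $\alpha,\beta\in(0,1)$, and the limits
$$\rho_1=\lim_{t\to\infty}\frac{\mathbf P[\eta>t]}{\mathbf P[\xi>t]},\qquad \rho_2=\lim_{x\to\infty}\frac{\mathbf P[\varkappa>x]}{\mathbf P[\delta>x]}$$
exist in $(0,\infty)$.

We call $\rho=\rho_1\rho_2$ the load and write $\gamma=\sqrt\rho$. The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$. We use Karamata's theorem, Potter's bounds, and the stable limit and local limit theorems as given in [3].

We now define the kernel that determines the exponent. Put
$$h_\beta(y)=\frac{1-y}{1-y^{1/\beta}},\qquad h_\beta(1)=\beta,$$
$$W(u,v)=\frac1{|v+\gamma ue^{i\pi\beta}|^{2}\,|u+\gamma ve^{i\pi\alpha}|^{2}},\qquad w_\rho(u,v)=\frac{\sin\pi\alpha\,\sin\pi\beta}{\pi^2\alpha\beta}\,\rho\,u^2v^2\,W(u,v),$$
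and
$$\mathcal AF(u_0,v_0)=\int_0^\infty\!\!\int_0^\infty\Big[1-h_\beta\Big(\frac{u_0}u\Big)h_\alpha\Big(\frac{v_0}v\Big)\Big]F(u,v)\,w_\rho(u,v)\,\frac{du\,dv}{uv}.\tag{2}$$

For $\lambda\in(0,1)$, this operator preserves the continuous functions on $[0,\infty)^2$ that are homogeneous of degree $\lambda$. Identify such a function with $y\mapsto F(y,1-y)$. Then $\mathcal A$ acts on $C[0,1]$ with kernel
$$k_\lambda(x,y)=\frac{w_\rho(y,1-y)}{y(1-y)}\int_0^\infty\Big[1-h_\beta\Big(\frac{x}{ry}\Big)h_\alpha\Big(\frac{1-x}{r(1-y)}\Big)\Big]r^{\lambda-1}dr .$$
Denote its spectral radius by $\Lambda_\rho(\lambda)$.

**Lemma 1.**

(i) *$\Lambda_\rho(\lambda)$ is a simple eigenvalue with a positive eigenfunction. No other eigenvalue has a nonnegative eigenfunction.*

(ii) *The equation $\Lambda_\rho(\lambda)=1$ has at most two roots in $(0,1)$. If the derivative $\Lambda_\rho'$ vanishes at a root, then this root is the only one.*

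(iii) *$\Lambda_\rho=\Lambda_{1/\rho}$. Let $F^*$ be the positive eigenfunction of degree $\lambda$ for the load $1/\rho$. In the coordinates $(u,v)=(ry,r(1-y))$ write*
$$\ell(du\,dv):=F^*(1/u,1/v)\,w_\rho(u,v)\frac{du\,dv}{uv}=r^{-\lambda-1}\ell_1(y)\,dr\,dy.\tag{3}$$
*Then $\ell_1$ is a bounded positive left eigenfunction of $k_\lambda$ with eigenvalue $\Lambda_\rho(\lambda)$.*

*Proof.* We have $0<h_\beta\le1$ and $1-h_\beta(y)\asymp\min(1,y)$. Hence
$$k_\lambda(x,y)\asymp\frac{y(1-y)}{\lambda(1-\lambda)}\Big(\frac xy+\frac{1-x}{1-y}\Big)^{\lambda}.\tag{4}$$
The kernel is continuous on $[0,1]^2$ and positive for $0<y<1$. The operator is therefore compact and strongly positive, and (i) is the Krein–Rutman theorem.

The operator is analytic in $\lambda$, so its simple eigenvalue $\Lambda_\rho$ is analytic too [6]. By Hölder's inequality each $\|\mathcal A^n1\|_\infty$ is log-convex in $\lambda$, and hence so is $\Lambda_\rho$. By (4), $\Lambda_\rho\to\infty$ at both ends of $(0,1)$. This gives (ii).

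Direct substitution shows that $w_\rho(1/u,1/v)=w_{1/\rho}(u,v)$. Replace all variables by their reciprocals in the eigenvalue equation for $F^*$. This gives $\ell\mathcal A=\Lambda_{1/\rho}(\lambda)\ell$, that is,
$$\int_0^1\ell_1(x)k_\lambda(x,y)\,dx=\Lambda_{1/\rho}(\lambda)\,\ell_1(y).$$
Moreover, $0<\ell_1(y)\le C(y(1-y))^{1-\lambda}$ on $(0,1)$. Integrating against the positive eigenfunction of $k_\lambda$ proves (iii). $\square$

## 2. The first passage problem for the process $D(t)$

### 2.1. A quarter-plane equation

Introduce the planar random walks
$$X_n=\sum_{i=1}^n(-\varkappa_i,\xi_{i+1}),\qquad Y_m=\sum_{i=1}^m(\delta_i,-\eta_i),$$
and the array
$$Z_{n,m}=(\Delta_m-K_n,\;A_{n+1}-S_m)=Z_{0,0}+X_n+Y_m .$$
The three terms on the right are independent. Points of the plane are written $z=(x,t)$, and $\mathcal Q=\{x\ge0,\ t>0\}$.

Explore the array from $(n,m)=(0,0)$ by the following rule. Stop if $Z_{n,m}\in\mathcal Q$. Otherwise increase $n$ if $t\le0$ (an *arrival step*), and increase $m$ if $t>0$ (a *service step*).

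Throughout the exploration $A_n\le S_m$. So at a visited point with $t>0$ we have $x=-D(S_m)$. It follows that the exploration makes exactly $N$ steps. If it stops at $(n^*,m^*)$, then $\tau=S_{m^*}$. The coordinates of
$$Z^*=Z_{n^*,m^*}=(x^*,t^*)$$
are the unused capacity of the last service and the length of the following idle period. If $\tau=\infty$, put $x^*=t^*=\infty$.

**Theorem 1.** *Let the four distributions be arbitrary. For $s\ge0$ and $y\in(0,1]$ put*
$$Gf(z)=\sum_{n,m\ge0}y^n\,\mathbf E\big[e^{-sS_m}f(z+X_n+Y_m)\big],\qquad \nu(dz)=\mathbf E\big[y^{n^*}e^{-s\tau};\,Z^*\in dz,\ \tau<\infty\big].$$

(i) *For every bounded measurable $f\ge0$ that vanishes outside $\mathcal Q$,*
$$\int_{\mathcal Q}Gf\,d\nu=\mathbf E\,Gf(Z_{0,0}).\tag{5}$$

(ii) *If $s>0$ and $y<1$, then $\nu$ is the only finite measure on $\mathcal Q$ with this property.*

*Proof.* We claim that if $Z_{n',m'}\in\mathcal Q$, then $n'\ge n$ and $m'\ge m$ for every visited $(n,m)$. This follows by induction along the exploration. Before an arrival step, all points $Z_{n,m'}$ with $m'\ge m$ have $t\le0$. Before a service step, all points $Z_{n',m}$ with $n'\ge n$ have $x<0$.

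Thus the set $\{(n,m):Z_{n,m}\in\mathcal Q\}$ is empty when $\tau=\infty$, and otherwise has the least element $(n^*,m^*)$. The event $\{(n^*,m^*)=(n,m)\}$ is determined by $Z_{0,0}$, $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$. Decomposing $\mathbf E\sum y^ne^{-sS_m}f(Z_{n,m})$ according to this event gives (5).

For (ii), let $\varphi$ be bounded and measurable on $\mathcal Q$. Let $\psi(z)$ be the value of $\int\varphi\,d\nu$ for the array started from $Z_{0,0}=z$, so that $\psi=\varphi$ on $\mathcal Q$. The operators
$$P_1\psi(z)=y\,\mathbf E\psi(z+X_1),\qquad P_2\psi(z)=\mathbf Ee^{-s\eta_1}\psi(z+Y_1)$$
commute and have norms less than one, and $G=(I-P_1)^{-1}(I-P_2)^{-1}$.

If $t\le0$, the least element has $n^*\ge1$, so $(I-P_1)\psi=0$ on $\{t\le0\}$. This half-plane is preserved by the steps of $Y$. Likewise $(I-P_2)\psi=0$ on $\{x<0\}$, which is preserved by the steps of $X$. Hence $f=(I-P_1)(I-P_2)\psi$ vanishes outside $\mathcal Q$, and $Gf=\varphi$ on $\mathcal Q$. By linearity, (5) determines $\int\varphi\,d\nu$. $\square$

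### 2.2. Comparison of the tails

Choose increasing homeomorphisms $a,b$ of $[0,\infty)$ such that, as $r\to\infty$,
$$r\,\Gamma(1-\alpha)\mathbf P[\xi>a(r)]\to1,\qquad r\,\Gamma(1-\beta)\mathbf P[\varkappa>b(r)]\to\gamma .$$
They are regularly varying of indices $1/\alpha$ and $1/\beta$. Put
$$T(r)=\mathbf P[x^*>b(r)\text{ or }t^*>a(r)].$$
Say that the exploration *leaves the $r$-box* when one of $A_{n+1},S_m$ exceeds $a(r)$ or one of $K_n,\Delta_m$ exceeds $b(r)$. Let $N_r$ be the number of steps made until it stops or leaves the $r$-box.

**Lemma 2.** *For large $r$,*
$$T(r)\asymp\mathbf P[\tau>a(r)]\asymp\mathbf P[M>b(r)]\asymp\frac{\mathbf EN_r}{r}\asymp\frac{\mathbf E\min(N,r)}r .\tag{6}$$
*Moreover,*
$$rT(r)\to\infty,\qquad r'T(r')\le C\,rT(r)\quad\text{for } r'\le r .\tag{7}$$

*Proof.* Write $a=a(r)$ and $b=b(r)$. All arrivals during the first service belong to the busy period. Therefore
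$$\mathbf EN\ge\sum_{n\ge1}\mathbf P[A_n\le a(n)]\,\mathbf P[\eta>a(n)]=\infty,$$
and $\mathbf EN_r\uparrow\infty$. So (7) will follow from (6).

*Upper bounds.* Each of the first three events in (6) forces the exploration to leave the $r$-box. Give an arrival step the cost $\min(1,\xi/a)+\min(1,\varkappa/b)$. Define the cost of a service step and of the initial pair $(\varkappa_0,\xi_1)$ in the same way. By Karamata's theorem each cost has conditional mean at most $C/r$. Leaving the box requires a total cost of at least one. Hence
$$\mathbf P[\text{the exploration leaves the } r\text{-box}]\le C(1+\mathbf EN_r)/r.\tag{8}$$

*Lower bounds.* Put $l=\lceil r\rceil$ and condition on the first $i$ steps, where $i<N_r$. Consider three independent requirements.

1. If step $i+1$ is an arrival step, it has $\xi\le a$ and $3b<\varkappa\le4b$. If it is a service step, it has $2a<\eta\le3a$ and $\delta\le b/2$.
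2. Among the subsequent increments of $X$, for some $k\in[l,2l]$, the first $k-1$ times add up to at most $a$, the $k$-th time exceeds $10a$, and the first $k$ batches add up to a number in $(3b,4b)$.
3. Among the subsequent increments of $Y$, the first $l$ have total duration in $(3a,4a)$ and total size at most $b/2$. The next $l$ have total duration at most $a$ and total size above $9b$.

The first requirement has probability at least $c/r$. The other two have probability at least $c$, because one-sided stable densities are positive on $(0,\infty)$. For the second one, sum over the disjoint possibilities for $k$.

Suppose all three hold. At each service completion not yet examined, up to the end of the first block of $l$ services, the input exceeds $3b$ and the output is at most $2b$. Hence $M>b$ and $\tau>3a$.

The long gap between arrivals begins by time $3a$ and ends after time $10a$. The input before this gap is at most $9b$. The second block of services ends by time $9a$. Therefore $\tau\le9a$ and $t^*>a$.

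The first requirement forces $N_r=i+1$, so these events are disjoint for different $i$. Summing over $i$ bounds each of the first three quantities in (6) below by $c\,\mathbf EN_r/r$.

*The last comparison.* From any state, the mean number of steps needed to leave the box is at most $Cr$, by the renewal theorem for regularly varying tails. Hence
$$\mathbf EN_r\le\mathbf E\min(N,r)+Cr\,\mathbf P[N>r]\le C\,\mathbf E\min(N,r).$$
Conversely, by (8),
$$\mathbf E\min(N,r)\le\mathbf EN_r+r\,\mathbf P[N>N_r]\le C\,\mathbf EN_r .\qquad\square$$

Write $z^{(r)}=(x/b(r),\,t/a(r))$, and let $\nu_r$ be the law of $(Z^*)^{(r)}$. By (7),
$$\mathbf P[t^*>y]\le C\,rT(r)\,\mathbf P[\xi>y]\qquad\text{for }0<y\le a(r),$$
and a similar bound holds for $x^*$. Fix $\chi\in(\max(\alpha,\beta),1)$. Potter's bounds then give, for large $r$,
$$\nu_r(x+t>\varepsilon)\le C\varepsilon^{-\chi}\,T(r),\qquad0<\varepsilon\le1.\tag{9}$$

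## 3. Scaling limits of the overshoot

For complex $p,q$ write
$$u=p^\beta,\qquad v=q^\alpha,\qquad R=|u|+|v|,$$
$$\Psi_1=q^\alpha+\gamma(-p)^\beta,\qquad\Psi_2=p^\beta+\gamma(-q)^\alpha,$$
with principal branches. When $p,q\ge0$, we regard a function of $(p,q)$ also as a function of $(u,v)$.

The vectors $X^{(r)}_{\lfloor sr\rfloor}$ and $Y^{(r)}_{\lfloor sr\rfloor}$ converge in law to independent Lévy processes $X(s)$ and $Y(s)$ evaluated at time $s$. For imaginary $p,q$, the transforms $\mathbf Ee^{-px-qt}$ of these limits are $e^{-s\Psi_1}$ and $e^{-sc_0\Psi_2}$, where $c_0=\gamma/\rho_2$. On the imaginary axes $\operatorname{Re}\Psi_j\ge cR$, and $R^{-2}\le|p|^{-\beta}|q|^{-\alpha}$ is locally integrable.

Let $\Pi$ be the open right half-plane. We use two classes of functions holomorphic on $\Pi^2$.

- $F\in\mathcal F_\lambda$ if $F$ is continuous on $\overline\Pi^{\,2}$ and $|F|\le CR^\lambda$.
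- $\Theta$ is a *test function* if it is continuous on $(\overline\Pi\setminus\{0\})^2$ and bounded by a polynomial in $|p|^{\pm1}$, $|q|^{\pm1}$.

Define, with integration along the imaginary axes,
$$\langle F,\Theta\rangle=\frac1{(2\pi i)^2}\iint\frac{F(p,q)\,\Theta(-p,-q)}{\Psi_1\Psi_2}\,dp\,dq,\qquad\|\Theta\|_\lambda=\iint R^{\lambda-2}|\Theta|\,|dp|\,|dq| .$$
The pairing converges absolutely if $F\in\mathcal F_\lambda$ and $\|\Theta\|_\lambda<\infty$.

**Lemma 3.** *If $f$ is continuous with compact support, then uniformly in $z\in\mathbb R^2$,*
$$G_rf(z):=r^{-2}\sum_{n,m\ge0}\mathbf Ef\big(z+X_n^{(r)}+Y_m^{(r)}\big)\ \longrightarrow\ G_\infty f(z):=\int_0^\infty\!\!\int_0^\infty\mathbf Ef\big(z+X(s)+Y(s')\big)\,ds\,ds' .$$

*Proof.* Fix $L>1$. For the terms with $n,m\le Lr$, use weak convergence and dominated convergence. The convergence is uniform in $z$ because the translates of $f$ are bounded and equicontinuous.

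The local limit theorems of Gnedenko and Stone imply $\sup_y\mathbf P[y\le A_n\le y+1]\le C/a(n)$, and the same holds for the other three sums. The two coordinates of each walk are independent. So for $k=\max(n,m)>Lr$, the expectation in the sum is bounded in modulus by
$$C\,\frac{a(r)b(r)}{a(k)b(k)}\le C\Big(\frac rk\Big)^{d},\qquad 2<d<\frac1\alpha+\frac1\beta .$$
These terms contribute at most $CL^{2-d}$. By Fatou's lemma the same bound holds for the corresponding part of the integral. Let $L\to\infty$. $\square$

Suppose that $f\in C_c^4(\mathbb R^2)$ vanishes outside $\mathcal Q$, and let $\hat f(p,q)=\iint e^{-px-qt}f\,dx\,dt$. Fourier inversion gives
$$G_\infty f(x,t)=c_0^{-1}\big\langle e^{-px-qt},\hat f\,\big\rangle.\tag{10}$$
In particular, $G_\infty f$ vanishes at infinity, by the Riemann–Lebesgue lemma.

**Definition.** Let $\lambda\in(0,1]$. A *scaling solution of degree $\lambda$* for the load $\rho$ is a nonzero function
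$$\Phi(p,q)=\int_{[0,\infty)^2\setminus\{0\}}\big(1-e^{-px-qt}\big)\,\sigma(dx\,dt),\qquad\sigma\ge0,$$
that belongs to $\mathcal F_\lambda$, is homogeneous of degree $\lambda$ in $(u,v)$, and satisfies
$$\langle\Phi,\Theta\rangle=0\quad\text{for every test function with }\|\Theta\|_\lambda<\infty.\tag{11}$$

This notion depends only on $\alpha,\beta,\rho$. For $u,v>0$, a scaling solution is positive and nondecreasing in each variable.

**Lemma 4.** *Let $\theta$ be a real number. If $-\log T(r)/\log r$ does not converge to $\theta$, then there is a scaling solution of some degree $\lambda\ne\theta$.*

*Proof.* **Step 1: an approximate equation.** Take $f$ as in (10). Put
$$g_r=G_rf(0)-G_rf,\qquad g=G_\infty f(0)-G_\infty f,$$
where both potentials are given the value $0$ at $\infty$. Lemma 3, applied to $f$ and to its first derivatives, shows that
$$|g|\le C\min(1,|x|+|t|),\qquad|g_r-g|\le o(1)\min(1,|x|+|t|).$$
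Theorem 1(i) with $s=0$, $y=1$ and Karamata's theorem give
$$\int g_r\,d\nu_r=\mathbf Eg_r\big(Z_{0,0}^{(r)}\big)=O(1/r).$$
By (7) and (9), we conclude that
$$\int g\,d\nu_r=o(T(r)).\tag{12}$$

**Step 2: intervals on which $T$ is nearly a power.** Put $L(s)=-\log T(e^s)$. By (7),
$$0\le L(s')-L(s)\le s'-s+C\qquad\text{for }0\le s\le s' .$$
Choose $s_j\to\infty$ such that $L(s_j)/s_j$ has a limit different from $\theta$. Along a subsequence, the functions $y\mapsto L(ys_j)/s_j$ converge uniformly on $[0,1]$. The limit is nondecreasing and $1$-Lipschitz, vanishes at $0$, and differs from $\theta$ at $1$. It therefore has a derivative $\lambda\in[0,1]\setminus\{\theta\}$ at some point $y_0\in(0,1)$.

Put $c_j=y_0s_j$. If $l_j\to\infty$ and $l_j/s_j\to0$ slowly enough, then
$$E_j:=\sup_{|s-c_j|\le2l_j}\big|L(s)-L(c_j)-\lambda(s-c_j)\big|=o(l_j).$$
Choose $\varepsilon_j\to0$ such that $\varepsilon_jl_j-E_j\to\infty$.

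**Step 3: averaging.** Define
$$m_j(s)=e^{\lambda s-\varepsilon_j|s-c_j|}\,\mathbf 1\{|s-c_j|\le l_j\},\qquad V_j=\int m_j(s)T(e^s)\,ds,\qquad\sigma_j=\frac1{V_j}\int m_j(s)\,\nu_{e^s}\,ds .$$
Integration over $[c_j-1,c_j]$ shows that $V_j\ge c\,e^{\lambda c_j}T(e^{c_j})$. Within a bounded distance of $c_j\pm l_j$, the integrand defining $V_j$ is thus $O(V_je^{E_j-\varepsilon_jl_j})=o(V_j)$. Consequently, for each fixed $d$,
$$\int\big|m_j(s-d)-e^{-\lambda d}m_j(s)\big|\,T(e^s)\,ds=o(V_j).\tag{13}$$

Let $\mathbb K$ be the one-point compactification of $[0,\infty)^2$ with the origin removed. By (9), $\sigma_j(x+t>\varepsilon)\le C\varepsilon^{-\chi}$. So a subsequence of $\sigma_j$ converges vaguely on $\mathbb K$ to a measure $\sigma$.

The compact set $\{\max(x,t)\ge1\}$ has $\sigma_j$-mass at least one, so $\sigma\ne0$. Since $\chi<1$, the function $g$ is uniformly integrable near the origin. Hence (12) gives
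$$\int g\,d\sigma=0.\tag{14}$$

Let $\varphi\in C_c(\mathbb K)$ and put $\varphi_d(x,t)=\varphi(e^{d/\beta}x,e^{d/\alpha}t)$. Regular variation of $a$ and $b$, uniform continuity of $\varphi$, and (9) give
$$\int\varphi\,d\nu_{e^s}=\int\varphi_d\,d\nu_{e^{s+d}}+o(T(e^s)).$$
Together with (13), this yields
$$\int\varphi_d\,d\sigma=e^{\lambda d}\int\varphi\,d\sigma.\tag{15}$$

**Step 4: the limit equation.** If $\lambda=0$, then (15) puts all the mass of $\sigma$ at $\infty$, and (14) becomes $G_\infty f(0)=0$. This is false for nonzero $f\ge0$, because $X(s)+Y(s')$ has a positive density. Hence $\lambda>0$, and then $\sigma(\{\infty\})=0$.

By (15),
$$\sigma(x>y)=C_1y^{-\beta\lambda},\qquad\sigma(t>y)=C_2y^{-\alpha\lambda},$$
with finite constants $C_1,C_2\ge0$. So the function $\Phi$ associated with $\sigma$ lies in $\mathcal F_\lambda$ and is homogeneous of degree $\lambda$. Relations (10) and (14) and Fubini's theorem give $\langle\Phi,\hat f\rangle=0$.

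It remains to pass from $\hat f$ to a test function $\Theta$ with $\|\Theta\|_\lambda<\infty$. Multiply $\Theta$ by
$$\Big(\frac{pq}{(p+\varepsilon)(q+\varepsilon)(1+\varepsilon p)(1+\varepsilon q)}\Big)^{k},$$
with $k$ large. This factor has modulus at most one and tends to one as $\varepsilon\to0$. We may therefore assume that $\Theta$ is continuous on $\overline\Pi^{\,2}$ and is $O((1+|p|)^{-6}(1+|q|)^{-6})$.

The inverse transform $f$ of such a $\Theta$ has bounded continuous derivatives up to order four. By Cauchy's theorem it vanishes outside $\mathcal Q$. Replacing $\Theta$ by $\Theta(p+\varepsilon,q+\varepsilon)$, we may also assume that these derivatives decay exponentially. Smooth compactly supported truncations of $f$ then have transforms that differ from $\Theta$ by $o(1)(1+|p|)^{-2}(1+|q|)^{-2}$. Dominated convergence proves (11). $\square$

Taking $\theta=-1$ and Pareto distributions in Lemma 4, we see that scaling solutions exist for every $\alpha,\beta\in(0,1)$ and $\rho>0$.

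## 4. The degree of a scaling solution

### 4.1. Reduction to the positive half-axes

**Lemma 5.** *Let $F$ be holomorphic on $\Pi^2$ and continuous on its closure. Let $\varphi,\psi$ be holomorphic in $\mathbb C\setminus(-\infty,0]$, real on $(0,\infty)$, and continuous up to each side of $(-\infty,0)$. Suppose that $|F(p,q)\varphi(-p)\psi(-q)|R^{-2}$ is bounded by a function of $(|p|,|q|)$ that is integrable over $(0,\infty)^2$. Then*
$$\langle F,\varphi\otimes\psi\rangle=\frac1{\pi^2}\int_0^\infty\!\!\int_0^\infty F(p,q)\,\operatorname{Im}\frac{\varphi(-p-i0)}{v+\gamma ue^{-i\pi\beta}}\,\operatorname{Im}\frac{\psi(-q-i0)}{u+\gamma ve^{-i\pi\alpha}}\,dp\,dq .$$

*Proof.* Replace the imaginary half-axes by the rays $\arg p=\pm\vartheta_1$ and $\arg q=\pm\vartheta_2$, where $0<\vartheta_1,\vartheta_2<\pi/2$. The angle between the two terms of $\Psi_1$ is at most $\alpha\vartheta_2+\beta(\pi-\vartheta_1)$. When $|\vartheta_1-\vartheta_2|$ is small, this is bounded away from $\pi$, so $|\Psi_1|\ge cR$. The same holds for $\Psi_2$.

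In the variables $\log p,\log q$, each of the four integrands is thus holomorphic in a tube and has an integrable majorant. By Cauchy's theorem, the integrals do not change as $\vartheta_1=\vartheta_2$ decreases from $\pi/2$ to $0$. The two endpoints are reached by dominated convergence.

In the limit, $\varphi(-p)/\Psi_1$ has a jump only across the positive $p$-axis, and $\psi(-q)/\Psi_2$ only across the positive $q$-axis. The product of the two jumps gives the formula. $\square$

Write $s_\alpha(y)=\sin\pi\alpha y$ and $s_\beta(y)=\sin\pi\beta y$.

**Lemma 6.** *Let $\Phi$ be a scaling solution of degree $\lambda$. Then $\lambda<1$. Moreover, for all $j,k>0$ with $j+k=2-\lambda$,*
$$\int_0^1\Phi\,W\,u^{j-1}v^{k-1}\big[v\,s_\beta(j)-\gamma u\,s_\beta(1-j)\big]\big[u\,s_\alpha(k)-\gamma v\,s_\alpha(1-k)\big]\,du=0,\tag{16}$$
*where $v=1-u$.*

*Proof.* For $0<\varepsilon<1/4$ put $e_\varepsilon(p)=p^\varepsilon/(1+p^{2\varepsilon})$. Apply (11) and Lemma 5 to
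$$\Theta=p^{\beta j-1}e_\varepsilon(p)\,q^{\alpha k-1}.$$
The majorant in Lemma 5 has integral $C\int_0^\infty e_\varepsilon(p)\,dp/p=C\pi/(2\varepsilon)$. Also $e_\varepsilon(-p-i0)=e_\varepsilon(p)(1+O(\varepsilon))$ uniformly in $p>0$, and
$$\operatorname{Im}\frac{(-p-i0)^{\beta j-1}}{v+\gamma ue^{-i\pi\beta}}=\frac{u^j}{p}\cdot\frac{v\,s_\beta(j)-\gamma u\,s_\beta(1-j)}{|v+\gamma ue^{i\pi\beta}|^2}.$$
By homogeneity, $0=\langle\Phi,\Theta\rangle$ equals $c/\varepsilon$ times the left side of (16), plus $O(1)$. Letting $\varepsilon\to0$ proves (16).

Suppose that $\lambda=1$. Take $k=1-j\to0$ and expand the product of the two brackets. The $u^2$ term contributes $O(k^2)\cdot O(1/k)$, and the $uv$ terms contribute $O(k)$. The $v^2$ term tends to
$$-\gamma\sin\pi\alpha\,\sin\pi\beta\int_0^1\Phi\,W\,v\,du<0 .$$
This contradicts (16). $\square$

### 4.2. The integral equation

For $\zeta=(u_0,v_0)\in(0,\infty)^2$ put $|\zeta|=u_0+v_0$, $p_0=u_0^{1/\beta}$, $q_0=v_0^{1/\alpha}$, and
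$$\Theta_\zeta(p,q)=\frac{(v_0+\gamma u)(u_0+\gamma v)}{(p+p_0)(q+q_0)}-\frac{\rho\,uv}{pq},\qquad H_\beta(p)=\frac{u-u_0}{p-p_0},\qquad H_\alpha(q)=\frac{v-v_0}{q-q_0}.$$

**Lemma 7.** *Let $\lambda\in(0,1)$.*

(i) *$\Theta_\zeta$ is a test function, and with constants independent of $\zeta$,*
$$|pq\,\Theta_\zeta|\le CR\min(R,|\zeta|),\qquad\|\Theta_\zeta\|_\lambda\le C|\zeta|^\lambda\Big(\frac{u_0}{v_0}+\frac{v_0}{u_0}\Big)^{1/2}.\tag{17}$$

(ii) *For every $F\in\mathcal F_\lambda$,*
$$\langle F,\Theta_\zeta\rangle=F(\zeta)-\mathcal AF(\zeta).\tag{18}$$

(iii) *A scaling solution $\Phi$ of degree $\lambda$ satisfies $\mathcal A\Phi=\Phi$, and therefore $\Lambda_\rho(\lambda)=1$.*

*Proof.* Put $\omega=pq/((p+p_0)(q+q_0))$. Then
$$pq\,\Theta_\zeta=(u_0v_0+\gamma uu_0+\gamma vv_0)\,\omega-\rho\,uv\,(1-\omega).$$
On $\overline\Pi$ we have $|p+p_0|\ge\max(|p|,p_0)$. Hence
$$|\omega|\le\Big(1\wedge\frac{|u|}{u_0}\Big)\Big(1\wedge\frac{|v|}{v_0}\Big),\qquad|1-\omega|\le\Big(1\wedge\frac{u_0}{|u|}\Big)+\Big(1\wedge\frac{v_0}{|v|}\Big).$$
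Thus $|pq\,\Theta_\zeta|$ is at most a constant times
$$\big(|u|\wedge u_0\big)\Big(|v|+|u|\Big(1\wedge\frac{|v|}{v_0}\Big)\Big)\tag{19}$$
plus the symmetric expression. This gives the first bound in (17).

For the second bound, put $\varepsilon=(1-\lambda)/2$ and use $1\wedge y\le y^\varepsilon$. Integrate (19) against $(u+v)^{\lambda-2}\,du\,dv/(uv)$, first in $v$. The result is at most $Cu_0^\lambda(1+(u_0/v_0)^\varepsilon)$. This proves (i).

In (ii) we may replace $F$ by $F\,(1+\varepsilon p)^{-2}(1+\varepsilon q)^{-2}$, since both sides converge as $\varepsilon\to0$ by dominated convergence. All integrals below then converge absolutely.

Evaluate the first term of $\Theta_\zeta$ at $(-p,-q)$ and divide by $\Psi_1\Psi_2$. The result factorizes as
$$\Big[\frac1{q_0-q}+\frac{H_\alpha(q)}{\Psi_1}\Big]\Big[\frac1{p_0-p}+\frac{H_\beta(p)}{\Psi_2}\Big].$$
The product of the two Cauchy kernels contributes $F(\zeta)$ to the pairing. The two mixed products contribute zero, because $H_\alpha/\Psi_1$ is holomorphic in $q\in\Pi$ and $H_\beta/\Psi_2$ is holomorphic in $p\in\Pi$.

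The last product contributes $\langle FH_\beta H_\alpha,1\rangle$. Note that $H_\beta(p)=(u/p)\,h_\beta(u_0/u)$ and $dp\,dq/(pq)=du\,dv/(\alpha\beta uv)$. So Lemma 5 turns this contribution into
$$\iint F\,h_\beta(u_0/u)\,h_\alpha(v_0/v)\,w_\rho\,\frac{du\,dv}{uv}.$$
Lemma 5 also gives
$$\Big\langle F,\frac{\rho\,uv}{pq}\Big\rangle=\iint F\,w_\rho\,\frac{du\,dv}{uv}.$$
Subtraction yields (18).

Part (iii) follows from (11), (18) and Lemma 1(i). $\square$

### 4.3. Uniqueness of the degree

The equation $\Lambda_\rho=1$ may have two roots, and it is the same equation for the loads $\rho$ and $1/\rho$. The next lemma shows that the two loads cannot share a simple root.

**Lemma 8.** *Suppose that the loads $\rho$ and $1/\rho$ have scaling solutions $\Phi$ and $\Phi^*$ of the same degree $\lambda$. Then $\Lambda_\rho'(\lambda)=0$.*

*Proof.* By Lemmas 6 and 7, $\lambda<1$, and $\Phi$ and $\Phi^*$ are the positive eigenfunctions of Lemma 1. Define $\ell$ by (3) with $F^*=\Phi^*$, and put
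$$\Theta^+=\int_{|\zeta|>1}\Theta_\zeta\,\ell(d\zeta),\qquad\Theta^-=\int_{|\zeta|\le1}\Theta_\zeta\,\ell(d\zeta).$$
By the first bound in (17), both integrals converge absolutely and define test functions. Fix $0<\varepsilon<\min(\lambda,1-\lambda)$. By the second bound,
$$\int_{|\zeta|>1}\|\Theta_\zeta\|_{\lambda-\varepsilon}\,\ell(d\zeta)<\infty,\qquad\int_{|\zeta|\le1}\|\Theta_\zeta\|_{\lambda+\varepsilon}\,\ell(d\zeta)<\infty.\tag{20}$$

**Step 1: $\Theta^++\Theta^-=0$.** Fix $p_0,q_0>0$ and let $\Theta=H_\beta(p)H_\alpha(q)-uv/(pq)$. We have
$$|pq\,\Theta|\le C\big(|v|(1\wedge|u|)+|u|(1\wedge|v|)\big),$$
so $\|\Theta\|_\lambda<\infty$. Apply (11) for the load $1/\rho$ to this test function. Evaluate the pairing by Lemma 5, regularizing $\Phi^*$ as in the proof of Lemma 7(ii). Since
$$\operatorname{Im}\frac{H_\beta(-p-i0)}{v+\gamma^{-1}ue^{-i\pi\beta}}=\frac{u\,(v+u_0/\gamma)\sin\pi\beta}{(p+p_0)\,|v+\gamma^{-1}ue^{i\pi\beta}|^2},$$
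we obtain
$$\iint\Phi^*\,w_{1/\rho}\Bigg[\frac{\big(1+\frac{u_0}{\gamma v}\big)\big(1+\frac{v_0}{\gamma u}\big)}{(1+p_0/p)(1+q_0/q)}-1\Bigg]\frac{du\,dv}{uv}=0 .$$

Replace $u,v,u_0,v_0$ by their reciprocals. The measure becomes $\ell(du\,dv)$, and the bracket becomes
$$\frac{p_0q_0}{\rho\,u_0v_0}\,\Theta_{(u,v)}(p_0,q_0).$$
By (17) the integral converges absolutely, which justifies the removal of the regularization. So $\Theta^++\Theta^-$ vanishes for positive arguments, and hence everywhere.

**Step 2: computation of the derivative.** By Step 1 and (20), both norms $\|\Theta^+\|_{\lambda\pm\varepsilon}$ are finite. Hence $\|\Theta^+\|_\lambda<\infty$, and $\langle\Phi,\Theta^+\rangle=0$ by (11).

Put $F=\Phi/(1+u+v)$. Then $F\in\mathcal F_{\lambda-\varepsilon}$ and $\Phi-F\in\mathcal F_{\lambda+\varepsilon}$. Using (18), (20) and $\mathcal A\Phi=\Phi$, we get
$$0=\langle F,\Theta^+\rangle-\langle\Phi-F,\Theta^-\rangle=\int(F-\mathcal AF)\,d\ell .$$

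Let $\mathcal A(\zeta,d\zeta')$ denote the kernel in (2). Since $\mathcal A\Phi=\Phi$,
$$(F-\mathcal AF)(\zeta)=\int\mathcal A(\zeta,d\zeta')\,\Phi(\zeta')\Big(\frac1{1+|\zeta|}-\frac1{1+|\zeta'|}\Big).$$
Write $\zeta=r(x,1-x)$, rescale $\zeta'$ by $r$, and use
$$\int_0^\infty\Big(\frac1{1+r}-\frac1{1+r|\zeta'|}\Big)\frac{dr}r=\log|\zeta'| .$$
This integrand has constant sign in $r$. Also $|\log|\zeta'||$ is integrable against the remaining measure, by (4) with $\lambda\pm\varepsilon$. So Fubini's theorem applies and gives
$$0=\int_0^1\!\!\int_0^1\ell_1(x)\,\partial_\lambda k_\lambda(x,y)\,\Phi(y,1-y)\,dx\,dy=\Lambda_\rho'(\lambda)\int_0^1\ell_1(y)\,\Phi(y,1-y)\,dy .$$
The second equality is the first-order perturbation formula for a simple eigenvalue. The last integral is positive. $\square$

**Theorem 2.** *For given $\alpha,\beta\in(0,1)$ and $\rho>0$, all scaling solutions have the same degree $\theta(\rho)\in(0,1)$, and*
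$$\{\lambda\in(0,1):\Lambda_\rho(\lambda)=1\}=\{\theta(\rho),\,\theta(1/\rho)\}.\tag{21}$$

*Proof.* Let $\lambda$ and $\lambda^*$ be the degrees of any two scaling solutions for $\rho$ and $1/\rho$ respectively. By Lemmas 6, 7(iii) and 1(iii), both are roots of $\Lambda_\rho=1$.

If $\lambda\ne\lambda^*$, there are no other roots, by Lemma 1(ii). If $\lambda=\lambda^*$, there are no other roots, by Lemmas 8 and 1(ii). In either case the set of roots is $\{\lambda,\lambda^*\}$. For fixed $\lambda^*$, this determines $\lambda$. $\square$

## 5. Applications to the $G^{\varkappa}|G^{\delta}|1|B$ system

The system operates as follows.

(i) Batches distributed as $\varkappa$ arrive at intervals distributed as $\xi$.

(ii) While the system is not empty, the server performs cycles of duration distributed as $\eta$. At the end of a cycle it removes $\delta$ customers, or all of them if fewer are present.

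(iii) The content cannot exceed $B\le\infty$, and any excess is lost. If an arrival coincides with a service completion, only the net change is applied.

Let a batch arrive at the empty system at time $0$. The content then equals $D(t)$ until the system empties or a customer is lost.

### 5.1. Busy period of the system

For $B=\infty$ the busy period is $\tau$.

**Theorem 3.** *Assume* (A).

(i) *The equation $\Lambda_\rho(\lambda)=1$ has one or two roots in $(0,1)$, and exactly one if $\rho=1$.*

(ii) *Let $\theta=\theta(\alpha,\beta,\rho)$ be the smallest root if $\rho\ge1$ and the largest root if $\rho\le1$. Then, as $t,x,n\to\infty$,*
$$\mathbf P[\tau>t]=t^{-\alpha\theta+o(1)},\qquad\mathbf P[M>x]=x^{-\beta\theta+o(1)},\qquad\mathbf P[N>n]=n^{-\theta+o(1)} .$$

*Proof.* Part (i) follows from (21).

Let $\theta=\theta(\rho)$ be the degree in Theorem 2. By Lemma 4, $T(r)=r^{-\theta+o(1)}$. The formulae for $\tau$ and $M$ now follow from (6), because $a$ and $b$ are regularly varying of indices $1/\alpha$ and $1/\beta$.

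Relation (6) also gives $\mathbf E\min(N,r)=r^{1-\theta+o(1)}$, and hence the upper bound for $\mathbf P[N>r]$. For the lower bound, note that for every $\varepsilon>0$,
$$r^{1+\varepsilon}\,\mathbf P[N>r]\ge\mathbf E\min(N,r^{1+\varepsilon})-\mathbf E\min(N,r)=r^{(1+\varepsilon)(1-\theta)+o(1)},$$
where we used $\theta<1$. Let $\varepsilon\to0$.

It remains to identify the root. Multiplying every $\varkappa_i$ by $c>1$ multiplies $\rho$ by $c^\beta$ and cannot decrease $\tau$. Hence $\theta(\rho)$ is nonincreasing, and $\theta(\rho)\le\theta(1/\rho)$ for $\rho\ge1$. Now use (21). $\square$

### 5.2. Comparison with the system without batches

**Theorem 4.** *Let $\alpha,\beta\in(0,1)$, $\rho>0$ and $\theta=\theta(\alpha,\beta,\rho)$.*

(i) *The following strict inequality holds:*
$$\rho\,\sin\pi\alpha\theta\,\sin\pi\beta\theta<\sin\pi\alpha(1-\theta)\,\sin\pi\beta(1-\theta).\tag{22}$$
*In particular, $\theta(\alpha,\beta,\rho)+\theta(\alpha,\beta,1/\rho)<1$ and $\theta(\alpha,\beta,1)<1/2$.*

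(ii) *For fixed $\alpha$ and $\rho$, as $\beta\to1$, the exponent $\theta$ tends to the root of* (1) *in $(0,1)$.*

(iii) *As $\alpha,\beta\to0$ in an arbitrary manner,*
$$\theta(\alpha,\beta,1)\to\frac{3-\sqrt5}2 .$$

*Proof.* Let $\Phi$ be a scaling solution. Let $\mathsf E$ denote the mean with respect to the probability measure on $(0,1)$ proportional to $\Phi\,W\,v^{2-\theta}du$, where $v=1-u$. Put $U=u/v$. Identity (16), first with $j=1$ and then with $k=1$, reads
$$\gamma\,\frac{s_\alpha(\theta)}{s_\alpha(1-\theta)}=\mathsf EU,\qquad\gamma\,\frac{s_\beta(\theta)}{s_\beta(1-\theta)}=\frac{\mathsf EU^{1-\theta}}{\mathsf EU^{2-\theta}}.\tag{23}$$
Both $U$ and $U^{1-\theta}$ are strictly increasing in $u$, so $\mathsf EU\cdot\mathsf EU^{1-\theta}<\mathsf EU^{2-\theta}$. Multiplying the two equalities in (23) gives (22).

The function
$$J(y)=\frac{s_\alpha(y)\,s_\beta(y)}{s_\alpha(1-y)\,s_\beta(1-y)}$$
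is increasing on $(0,1)$ and satisfies $J(y)J(1-y)=1$. By (22), $J(\theta(\rho))\,J(\theta(1/\rho))<1$. This proves the rest of (i).

For (ii), normalize $\Phi(1,1)=1$. Monotonicity and homogeneity give $\min(u,v)\le\Phi\le1$ when $u+v=1$. As $\beta\to1$, the function $W$ stays bounded outside any neighbourhood of the point $v=\gamma u$, while its integral tends to infinity. Hence $\mathsf EU\to1/\gamma$, and the first equality in (23) turns into (1).

For (iii), take a sequence $(\alpha,\beta)\to(0,0)$ along which $\theta\to\theta_0\in[0,1/2]$. Put $F=(u+v)^\theta$. Since $\Lambda_1(\theta)=1$, there is a point $\zeta$ with $|\zeta|=1$ at which $\mathcal AF(\zeta)\le1$. Along a subsequence these points converge to some $(u_0,v_0)$ with $u_0+v_0=1$.

In this limit $h_\alpha(y)$ and $h_\beta(y)$ tend to $(1-y)^+$, and $w_1$ tends to $u^2v^2/(u+v)^4$. Fatou's lemma gives
$$1\ge\iint\big[uv-(u-u_0)^+(v-v_0)^+\big](u+v)^{\theta_0-4}\,du\,dv=\frac16\int_0^\infty\big[r^3-((r-1)^+)^3\big]\,r^{\theta_0-4}\,dr .$$
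The right side is infinite if $\theta_0=0$. Otherwise it equals
$$\frac1{\theta_0(1-\theta_0)(2-\theta_0)(3-\theta_0)}=\frac1{1-(\theta_0^2-3\theta_0+1)^2}.$$
Therefore $\theta_0^2-3\theta_0+1=0$, that is, $\theta_0=(3-\sqrt5)/2$. $\square$

### 5.3. The first loss of a customer

**Corollary 1.** *Assume* (A) *and let $B\to\infty$. A busy period of the $G^\varkappa|G^\delta|1|B$ system contains a loss with probability $B^{-\beta\theta+o(1)}$. The index of the first busy period that contains a loss is geometrically distributed, with mean $B^{\beta\theta+o(1)}$.*

*Proof.* The first busy period contains a loss exactly when $M>B$. The system regenerates whenever a batch arrives at the empty system. Both statements now follow from Theorem 3. $\square$
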